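# CONFORMAL PREDICTION WITH UNVERIFIED WEIGHTS: SHARP LIMITS ON FALSE COVERAGE PROPORTION CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted Conformal Prediction controls the False Coverage Proportion (FCP) under distribution shift when its weights are correct. When this cannot be assumed, one may collect $h$ labeled holdout points from the test distribution. We determine what the weighted calibration sample is then worth. We consider rules that apply one score threshold to all $m$ test points, do not use their covariates, and remain valid when the weights are wrong.

For a single FCP target, the calibration sample is worth nothing. At every distribution, randomized split conformal prediction on the holdout alone has the stochastically smallest slack below the target. This is exact among rules valid for exchangeable data. Among rules valid for i.i.d. data, it holds up to an error that vanishes as $h+m\to\infty$.

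For all targets at once, the answer changes. As $N=\min(h,m)\to\infty$, the optimal slack at targets $\beta=N^{-\xi}$, $0<\xi<1$, is $\sqrt{2v_*\beta\log\log N}$, where
$$v_*=\max\Big\{\frac1m,\ \frac1{4h}+\frac1{2m}\Big\}.$$
The lower bound holds on average over $\xi$, outside the permitted failure probability. A finite-sample valid rule approaches it when the weights are correct and bounded and the calibration size exceeds $N$ by a polylogarithmic factor. In this regime, $h=m/2$ is the point at which unverified weights become, to first order, as good as knowing the test distribution.

## 1 INTRODUCTION

Conformal Prediction (CP) turns a score function and a calibration sample into prediction sets with finite-sample coverage (Vovk et al., 2005). On a batch of test points, the relevant error is the *False Coverage Proportion* (FCP), the fraction of sets that miss their labels. Under exchangeability, it can be bounded with high probability at one level or at all levels together (Gazin et al., 2024; Blain et al., 2025; Song et al., 2026).

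Under distribution shift, Weighted CP reweights the calibration scores (Tibshirani et al., 2019). Anonymous (2027), which we call the *source paper*, proves fixed-level and uniform FCP bounds for this method. They can be estimated from calibration data if the weights carry the calibration score law exactly to the test score law. To drop that assumption, its Appendix C.2 adds a labeled holdout sample, too small to replace the calibration sample, and proves that the resulting estimators are consistent. This leaves a question: if the guarantee must survive wrong weights, how much can one gain when they happen to be right?

**Contribution.** We answer this question for rules that use a common threshold and ignore the test covariates, as those of the source paper do.

1. In Section 3, we define the holdout-only benchmarks.
2. In Section 4, we show that no valid rule improves on the holdout benchmark below a fixed target. The comparison is exact under exchangeable validity and asymptotically exact under i.i.d. validity.
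3. In Section 5, we find the sharp first-order slack for uniform control at polynomially small targets. When the weights are correct, bounded and supported by enough calibration data, our rule has a smaller constant than every fixed-rank holdout envelope, provided $h=O(m)$.

Section 2 fixes the setting. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 PRELIMINARIES

**One-Phase Distribution Shift.** Fix a score $s$, a weight function $w\ge0$ and a test weight $w_\infty>0$.

**Assumption 2.1.** *There are $n$ calibration observations from $P_{\rm cal}$, and $h$ holdout and $m$ test observations from $P_{\rm test}$. All are independent, and both score distributions are continuous.*

We call such a pair $(P_{\rm cal},P_{\rm test})$ an *instance*. The three samples have scores $S_i$, $T_i^{\rm ho}$ and $T_i$. Write $F$ for the test score CDF and $\mu_w=\mathbb E_{\rm cal}[w(X)]$.

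**Weighted Conformal Prediction.** The weighted threshold $t^w(\alpha)$ is the $(1-\alpha)$-quantile of the probability measure proportional to $w_\infty\delta_\infty+\sum_iw(X_i)\delta_{S_i}$.

**Assumption 2.2 (Correct, bounded weights).** *We have $0<\mu_w<\infty$, $\mathbb E_{\rm cal}[w(X)\mathbf 1\{S\le t\}]=\mu_wF(t)$ for all $t$, and $\max(w,w_\infty)\le B\mu_w$.*

**Discussion of Assumption 2.2.** The identity is the source paper's Assumption 5.2. We use Assumption 2.2 only to measure the efficiency of our construction. Validity never depends on it, and our lower bounds hold whether or not it is true.

**False Coverage Proportion.** A *rule* is a measurable threshold $\hat t\in[-\infty,\infty]$ computed from the calibration sample, the weights, the holdout sample and independent randomness. It gives the sets $\{y:s(x,y)\le\hat t\}$, with
$$\mathrm{FCP}(\hat t)=\frac1m\#\{i:T_i>\hat t\}.$$
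Every choice of level in $t^w$ based on these data is a rule, because $w_\infty$ is fixed. The *slack* at a target $\beta$ is $\beta-\mathrm{FCP}(\hat t)$. Fix $\delta\in(0,1)$.

- A rule is *valid* at $\beta\in(0,1)$ if $\mathbb P(\mathrm{FCP}(\hat t)>\beta)\le\delta$ for every instance.
- It is *exchangeably valid* if this also holds whenever the $h+m$ holdout and test observations are exchangeable, have no tied scores, and are jointly independent of the calibration sample.
- A jointly measurable family $(\hat t_\beta)$ is *uniformly valid* if $\mathbb P(\exists\beta\in(0,1):\mathrm{FCP}(\hat t_\beta)>\beta)\le\delta$ for every instance.

## 3 LIMITATIONS OF EXISTING FCP BOUNDS WITH UNVERIFIED WEIGHTS

With correct weights, the source paper obtains slack of order $n^{-1/2}+m^{-1/2}$. With arbitrary weights, its bounds involve an unknown function of $F$. One can always recover validity by discarding the calibration sample, which gives two benchmarks.

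**The holdout rule.** Let $t^{(r)}$ be the $r$-th largest holdout score, with $t^{(0)}=+\infty$ and $t^{(h+1)}=-\infty$. The probability that $\mathrm{FCP}(t^{(r)})>\beta$ is distribution-free and increases from $0$ to $1$ with $r$. Choose $r\in\{0,\dots,h\}$ and an independent random rank $R\in\{r,r+1\}$ so that $t^*=t^{(R)}$ fails with probability exactly $\delta$. This rule is exchangeably valid.

**Rank families.** A *rank family* has the form $\hat t_\beta=t^{(r_\beta)}$, with ranks independent of the data. Inverting any data-independent envelope for the holdout conformal $p$-values gives such a family. This covers the envelopes of Gazin et al. (2024), Blain et al. (2025) and, apart from the smoothing of $p$-values, Song et al. (2026).

## 4 MAIN THEORETICAL GUARANTEES

**Notation.** Put $U_i=1-F(T_i^{\rm ho})$, $V_i=1-F(T_i)$ and $u=1-F(\hat t)$. The $U_i$ and $V_i$ are independent uniforms. Order statistics are increasing, with $U_{(0)}=0$ and $U_{(h+1)}=1$, so $t^{(r)}$ corresponds to $u=U_{(r)}$. Let $k=\lfloor m\beta\rfloor$, let $\Phi$ be the standard normal CDF, and put $\Psi=1-\Phi$.

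**Main Results.** We begin with an exact comparison.

**Theorem 4.1 (Exact fixed-target lower bound).** *Let $\hat t$ be exchangeably valid at $\beta$. For all $n,h,m$, every instance, and every $x\le\beta$,*
$$\mathbb P(\mathrm{FCP}(\hat t)>x)\le\mathbb P(\mathrm{FCP}(t^*)>x).$$
*If equality holds for some $x\in[0,k/m)$, then $U_{(r)}\le u\le U_{(r+1)}$ almost surely.*

The proof is given in Appendix B.1. The theorem applies even to a rule designed around a perfect guess of $P_{\rm test}$. If $k\ge1$, using that guess to leave the gap between two adjacent holdout scores makes the rule strictly more conservative.

Requiring validity only under Assumption 2.1 permits more rules, but they gain nothing in the limit.

**Theorem 4.2 (Fixed-target lower bound under i.i.d. validity).** *Fix $\beta,\delta\in(0,1)$. There are numbers $\epsilon_{h,m}$, tending to $0$ as $h+m\to\infty$, such that every valid rule satisfies*
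$$\mathbb P(\mathrm{FCP}(\hat t)>x)\le\mathbb P(\mathrm{FCP}(t^*)>x)+\epsilon_{h,m}$$
*for all $n$, every instance, and every $x\le\beta$. If both $h,m\to\infty$, then*
$$\frac{\beta-\mathrm{FCP}(t^*)}{\sqrt{\beta(1-\beta)(1/h+1/m)}}\Rightarrow\mathcal N\big(\Phi^{-1}(1-\delta),1\big).$$

The proof is given in Appendix B.2. In particular, suppose $\delta<1/2$, $h\to\infty$ and $h=o(\min(n,m))$. Then no valid rule keeps the median slack $O(n^{-1/2}+m^{-1/2})$, even at an instance with correct weights.

## 5 THE UNIFORM INVERSE FCP PROBLEM

Uniform control at small targets costs an iterated logarithm. Put
$$N=\min(h,m),\qquad L=\log N,\qquad\lambda=\sqrt{2\log L},\qquad D(\beta)=\frac{\beta-\mathrm{FCP}(\hat t_\beta)}{\lambda\sqrt\beta},$$
and recall that $v_*=\max\{1/m,\ 1/(4h)+1/(2m)\}$.

### 5.1 Lower Bounds

**Theorem 5.1 (Uniform lower bound).** *Let $N\to\infty$, with arbitrary $n$ and arbitrary sequences of instances and families. Suppose one of the following holds.*

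*(a) The families are uniformly valid, and $v=v_*$.*

*(b) Each family satisfies the uniform guarantee at the given instance, and $v=1/m$.*

*(c) The families are uniformly valid rank families, and $v=1/h+1/m$.*

*Then, for every $\kappa\in(0,1)$,*
$$\limsup\int_0^1\mathbb P\big(D(N^{-\xi})\le\kappa\sqrt v\big)\,d\xi\le\delta.$$

The proof is given in Appendix B.4. Part (b) covers an oracle that knows $P_{\rm test}$. The term $\delta$ cannot be removed in general, since a family may output empty sets with probability $\delta$.

### 5.2 A Matching Construction

Our rule uses the holdout to test the weighted thresholds at many scales. Where they pass, it applies a smaller correction to the holdout rank.

**Algorithm 1.** Fix $\eta\le1/10$ with $1/(2\eta)$ a positive integer, and let $\mathcal A=\{\eta,2\eta,\dots,1/2\}$. Fix a *fallback* family that is uniformly valid with $\delta/2$, such as the holdout family of Gazin et al. (2024). If $N<N_0(\eta,\delta)$, a constant supplied by the proof, use the fallback. Otherwise proceed as follows.

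1. If $h>m$, keep only $m$ holdout points. This changes neither $N$ nor $v_*$, and now $h=N$.
2. Let $b_j=L^{-10}e^{-\eta^2j}$, and let $d$ be the largest $j$ with $b_j\ge L^{20}/N$. For $1\le j\le d$, compute
$$H_j=\frac{\#\{i:T_i^{\rm ho}>t^w(b_j)\}-hb_j}{\sqrt{hb_j}}.$$
3. *Accept* the weights if $\max_j|H_j|\le2\lambda$ and, for every $a\in\mathcal A$,
$$Q_a:=\#\{j:|H_j|>2a\lambda\}\le2d\,\Psi(2a\lambda)+L^{1/2-2a^2+\eta}.$$
4. Suppose $\beta\in(b_{j+1},b_j]$ with $1\le j\le d$, the weights are accepted, and $|H_j|\le\eta\lambda$. Then output $t^{(r_\beta)}$, where
$$r_\beta=\Big\lfloor h\beta-\big(\sqrt{hv_*}+2\sqrt\eta+26\eta\big)\lambda\sqrt{hb_j}\Big\rfloor.$$
In all other cases, output the fallback threshold.

**Theorem 5.2 (Validity and optimality of Algorithm 1).** *Algorithm 1 is uniformly valid for all $n,h,m$ and all weights. Given $\kappa>1$, take $\eta$ small enough. If $N\to\infty$, Assumption 2.2 holds, and $n\ge BN\log^4N$, then for every fixed $\xi\in(0,1)$,*
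$$\mathbb P\big(D(N^{-\xi})\le\kappa\sqrt{v_*}\big)\to1.$$

The proof is given in Appendix B.5. The algorithm needs neither $B$ nor $\mu_w$.

*Table 1: The variance parameter $v$ in the asymptotic slack, in the sense of Theorems 4.2, 5.1 and 5.2.*

| Guarantee | Rules | $v$ |
|---|---|---|
| Fixed target | All valid rules | $1/h+1/m$, attained without weights |
| Uniform | Rank families | at least $1/h+1/m$ |
| Uniform | All uniformly valid families | $v_*$, approached with correct weights |
| Uniform | Oracle knowing $P_{\rm test}$ | at least $1/m$ |

For $h\le m/2$, the ratio of $1/h+1/m$ to $v_*$ lies between $3$ and $4$. For $h\ge m/2$, we have $v_*=1/m$, which is the oracle bound.

**Discussion of $v_*$.** The following count is intuition only. There are about $L$ nearly independent scales. An error of $a\lambda$ holdout standard deviations, $0<a\le1/2$, can go undetected if it affects $L^{1/2-a^2}$ of them. Holdout noise cancels it at a fraction $L^{-a^2}$ of these scales. Over those $L^{1/2-2a^2}$ scales, test noise reaches $\lambda\sqrt{1/2-2a^2}$ standard deviations. Finally,
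$$\max_{0\le a\le1/2}\Big\{\frac a{\sqrt h}+\sqrt{\frac{1/2-2a^2}{m}}\Big\}=\sqrt{\frac1{4h}+\frac1{2m}}.$$
The term $1/m$ comes from test noise over all $L$ scales.

## 6 CONCLUSION

For common-threshold rules, unverified weights cannot reduce fixed-target slack, but they can reduce the cost of uniformity by an amount we have identified. The uniform result concerns the constant in an iterated logarithm. Our $N_0$ is very large, so Algorithm 1 establishes a limit and is not a practical recommendation. Rules that use the test covariates are outside our lower bounds.

## REFERENCES

- Anonymous. Conformal prediction under distribution shift: False coverage proportion guarantees. ICLR submission, 2027.
- M. Bashari, Y. Lee, R. M. Lotan, E. Dobriban, Y. Romano. General synthetic-powered inference. *ICML*, 2026.
- A. Blain, B. Thirion, P. Neuvial. False coverage proportion control for conformal prediction. *ICML*, 2025.
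- D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.
- U. Gazin. Asymptotics for conformal inference. arXiv:2409.12019, 2024.
- U. Gazin, G. Blanchard, E. Roquain. Transductive conformal inference with adaptive scores. *AISTATS*, 2024.
- P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 2023.
- Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.
- D. Jaeschke. The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.*, 1979.
- Y. Lee, E. Tchetgen Tchetgen, E. Dobriban. Batch predictive inference. arXiv:2409.13990, 2024.
- E. Lehmann, J. Romano. *Testing Statistical Hypotheses*. Springer, 2005.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
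- M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.
- J. Pratt. Length of confidence intervals. *JASA*, 1961.
- Z. Song, Y. Jin, E. Candès. Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726, 2026.
- R. Tibshirani, R. Barber, E. Candès, A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.
- R. Tibshirani, R. Barber, A. Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.
- V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.
- T. Zrnic, W. Fithian. Locally simultaneous inference. arXiv:2212.09009, 2022.

## A BACKGROUND

**Related work on fixed targets.** The holdout rule and the law of its FCP are known (Gazin et al., 2024; Lee et al., 2024), as is its normal limit (Gazin, 2024). When $m=\infty$, its optimality is the classical optimality of the sign test (Lehmann & Romano, 2005). For finite $m$, the target is a random order statistic, and Theorem 4.1 needs a different alternative distribution. Pratt (1961) introduced the idea of optimizing a valid procedure at a guessed parameter. Hoff (2023) and Tibshirani et al. (2026) study optimal prediction sets through hypothesis testing.

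**Comparison with Pournaderi (2026) and Bashari et al. (2026).** Pournaderi proves a two-point lower bound on training-conditional slack under a known covariate shift. It holds up to constants, at some score distribution. Our bounds concern unverified weights and finite batches, hold at every instance, and have sharp constants. Bashari et al. use unreliable auxiliary data by relaxing the worst-case error level, and they show that a relaxation is needed in their framework. Theorem 4.1 gives a comparison of entire lower tails for the FCP. Theorem 5.2 shows that uniform FCP control can gain with no relaxation.

**Related work on uniform control.** The iterated logarithm for standardized empirical processes is classical (Jaeschke, 1979). The sparse prior in Appendix B.4 and the test in Algorithm 1 follow Ingster (1997) and Donoho & Jin (2004), and the exponent $1/2-a^2$ is their detection boundary. Zrnic & Fithian (2022) also use the data to reduce a simultaneity correction, but for selected targets. Our guarantee covers every target.

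## B THEORETICAL PROOFS

Let $\mathbb H(x)=h^{-1}\#\{i:U_i<x\}$ and $\mathbb G(x)=m^{-1}\#\{i:V_i<x\}$. Then $\mathrm{FCP}(\hat t)=\mathbb G(u)$ almost surely.

We build alternatives by multiplying the joint law of the data by a density $g(U,V)$. This changes neither the calibration law nor the conditional law of $u$ given $(U,V)$, which depends only on $U$. *Tilting by $f$* means taking $g=\prod_if(U_i)\prod_if(V_i)$, and it produces another instance. The coordinates $U,V,u$ are always computed with the original $F$.

### B.1 Proof of the Exact Fixed-Target Lower Bound - Theorem 4.1

We may assume $x\ge0$. Put $j=\lfloor mx\rfloor\le k$ and $W=V_{(k+1)}$. The density of $V_{(j+1)}$ divided by that of $W$ is the nonincreasing function
$$\gamma(z)\propto\Big(\frac{1-z}{z}\Big)^{k-j}.$$
Since $u$ is independent of the test sample,
$$\mathbb P(\mathrm{FCP}(\hat t)>x)=\mathbb P(V_{(j+1)}<u)=\mathbb E[\gamma(W)\mathbf 1\{W<u\}].\tag{1}$$
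The same identity holds for $t^*$, with $U_{(R)}$ in place of $u$.

Let $Z$ be the $(r+k+1)$-th smallest of the $h+m$ pooled values. It has a beta law with first parameter $r+k+1>k-j$, so $c=\mathbb E\gamma(Z)$ is finite. The density $g=\gamma(Z)/c$ is symmetric in the pooled observations, so it defines an exchangeable law without ties. Under this law, $t^*$ fails with probability $\delta$ and $\hat t$ fails with probability at most $\delta$. With $\Delta=\mathbf 1\{W<u\}-\mathbf 1\{W<U_{(R)}\}$, this says
$$\mathbb E[\gamma(Z)\Delta]\le0.\tag{2}$$

The pooled rank of $W$ is $k+1+\#\{i:U_i<W\}$. Almost surely, one of three cases holds.

- If $W<U_{(r)}$, then $W<Z$ and $\Delta\le0$.
- If $U_{(r)}<W<U_{(r+1)}$, then $W=Z$.
- If $W>U_{(r+1)}$, then $W>Z$ and $\Delta\ge0$.

In each case,
$$(\gamma(W)-\gamma(Z))\Delta\le0.\tag{3}$$
Adding (2) to the expectation of (3) gives $\mathbb E[\gamma(W)\Delta]\le0$. By (1), this is the claimed inequality.

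If $j<k$, then $\gamma$ is strictly decreasing, and equality forces the left side of (3) to vanish almost surely. On $\{u<U_{(r)}\}$, the event $u<W<U_{(r)}$ has positive conditional probability and makes (3) strict. The case $u>U_{(r+1)}$ is symmetric. □

### B.2 Proof of the Lower Bound under I.I.D. Validity - Theorem 4.2

Take any sequence of valid rules, instances and integers $0\le j\le k$, with $h+m\to\infty$. It suffices to show that
$$\limsup\big\{\mathbb P(V_{(j+1)}<u)-\mathbb P(V_{(j+1)}<U_{(R)})\big\}\le0.$$
Passing to subsequences leaves three cases. Keep the notation $W$ and $\gamma$ from above.

**Case 1: $m$ and $j$ are fixed, and $h\to\infty$.** Let $u_0$ solve $\mathbb P(W<u_0)=\delta$. We have
$$(\gamma(W)-\gamma(u_0))\big(\mathbf 1\{W<u\}-\mathbf 1\{W<u_0\}\big)\le0.$$
Validity and (1) give $\mathbb P(V_{(j+1)}<u)\le\mathbb P(V_{(j+1)}<u_0)$. Also, $U_{(R)}-r/h\to0$ in probability, so $\mathbb P(W<U_{(R)})=\delta$ forces $U_{(R)}\to u_0$. This proves the claim.

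**Case 2: $h$ is fixed, $m\to\infty$, and $j/m\to b\in[0,\beta]$.** Choose $0<b_m<\beta_m<1$ with $b_m\to b$ and $\beta_m\to\beta$, such that
$$\mathbb P(V_{(j+1)}\le b_m)\to0,\qquad\mathbb P(W\le\beta_m)\to1.$$
Tilt by the density that is constant on $[0,b_m]$ and on its complement, and gives $[0,b_m]$ mass $\beta_m$. Call the new law $\mathbb P'$. Since $\mathbb P'(W\le b_m)\to1$, validity gives $\mathbb P'(u>b_m)\le\delta+o(1)$. Moreover,
$$\mathbb P'(U_{(R)}>b_m)=\mathbb P(U_{(R)}>\beta_m)=\delta+o(1).$$

The holdout likelihood ratio $d\mathbb P/d\mathbb P'$ is decreasing in $A=\#\{i:U_i\le b_m\}$, and $\{U_{(R)}>b_m\}=\{A<R\}$. Let $c\le(1-\beta_m)^{-h}$ be the value of this ratio at $A=r$. The Neyman–Pearson inequality gives
$$\mathbb P(u>b_m)-\mathbb P(U_{(R)}>b_m)\le c\,\big\{\mathbb P'(u>b_m)-\mathbb P'(U_{(R)}>b_m)\big\}\le o(1).$$
Finally, $\mathbb P(V_{(j+1)}<u)\le\mathbb P(u>b_m)+o(1)$, while $\mathbb P(V_{(j+1)}<U_{(R)})=\mathbb P(U_{(R)}>b_m)+o(1)$. The last identity holds because, given $R$, the variable $U_{(R)}$ equals $0$, equals $1$, or has density at most $h$.

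**Case 3: $h,m\to\infty$.** Put $\sigma^2=\beta(1-\beta)(1/h+1/m)$ and $z=\Phi^{-1}(1-\delta)$. The identity $\mathbb P(W<U_{(R)})=\delta$ and the central limit theorem for uniform order statistics give $(\beta-r/h)/\sigma\to z$. If $j/m=\beta-y_m\sigma$ with $y_m\to y$, the same theorem gives
$$\mathbb P(V_{(j+1)}<U_{(R)})\to\Phi(y-z).$$
This holds for every real $y$, which proves the stated normal limit. By monotonicity it also holds for $y=\infty$, where there is nothing more to prove.

Assume now that $0\le y<\infty$ and $h/(h+m)\to\omega$. Put $\theta=y_m\sigma m/(h+m)$. Tilt by the two-piece constant density that gives $[0,\beta-\theta]$ mass $\beta$. Let $P_0$ be the original law of $(U,u,V_{(j+1)})$, and let $P_1$ be the tilted law of $(U,u,V_{(k+1)})$. Write $Y$ for the last coordinate. Under both laws $Y$ is independent of $(U,u)$, and validity says that $P_1(Y<u)\le\delta$.

The tilted quantile function sends $\beta$ to $\beta-\theta$ and has slopes $1+o(1)$. By Stirling's formula and Scheffé's lemma,
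$$\sqrt{m/(\beta(1-\beta))}\,(Y-j/m)$$
converges in total variation to $\mathcal N(0,1)$ under $P_0$, and to $\mathcal N(y\sqrt\omega,1)$ under $P_1$.

The log likelihood ratio of $U$ is affine in a binomial count. Since $h\theta^2/(\beta(1-\beta))\to y^2(1-\omega)$, its limit under $P_0$ is normal with variance $y^2(1-\omega)$ and mean equal to minus half that variance. The two variances add, so $\log(dP_1/dP_0)\Rightarrow\mathcal N(-y^2/2,y^2)$ under $P_0$. The Neyman–Pearson lemma now gives $\limsup P_0(Y<u)\le\Phi(y-z)$. □

### B.3 Auxiliary Lemmas

Let $I=[L^{20}/N,\ L^{-10}]$. For bounded $y\ge0$, we use $\Psi(y\lambda)=L^{-y^2+o(1)}$ and $2\Psi(y\lambda)\le L^{-y^2}$.

**Lemma B.1.** *Suppose $q\ge N$, $b\in I$ and $p=b+O(\lambda\sqrt{b/N})$. If $A\sim\mathrm{Bin}(q,p)$, the CDF of $(A-qp)/\sqrt{qb}$ is uniformly within $O(L^{-9})$ of $\Phi$.*

*Proof.* The Berry–Esseen error is $O((qb)^{-1/2})=O(L^{-10})$, and $p(1-p)/b=1+O(\lambda L^{-10})$. □

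**Lemma B.2.** *Let $p_j\in(0,1)$ satisfy $p_{j+1}\le\varrho p_j$ for some $\varrho<1$. Let $W_1,\dots,W_q$ be independent uniforms, and let the event $E_j$ be determined by $(\mathbf 1\{W_i<p_j\})_{i\le q}$. Then $Q=\sum_j\mathbf 1_{E_j}$ satisfies $\operatorname{Var}Q\le C_\varrho\,\mathbb EQ$. In particular, $\mathbb P(Q=0)\le C_\varrho/\mathbb EQ$.*

*Proof.* This is the tensorization of maximal correlation (Witsenhausen, 1975). Expand $\mathbf 1_{E_j}$ in the orthonormal functions
$$\chi_{j,A}=\prod_{i\in A}\frac{\mathbf 1\{W_i<p_j\}-p_j}{\sqrt{p_j(1-p_j)}},\qquad A\subseteq\{1,\dots,q\}.$$
For $l>j$, we have $\mathbb E[\chi_{j,A}\chi_{l,A'}]=\mathbf 1\{A=A'\}c^{|A|}$, where $0\le c\le\sqrt{p_l/p_j}\le\varrho^{(l-j)/2}$. By Cauchy–Schwarz, the covariance of the two indicators is at most $\varrho^{(l-j)/2}\sqrt{\mathbb P(E_j)\mathbb P(E_l)}$. Summing gives $C_\varrho=(1+\sqrt\varrho)/(1-\sqrt\varrho)$. □

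**Lemma B.3.** *Let $\mathbb F$ be the empirical CDF of $q$ independent uniforms. Let $J\subseteq[0,1]$ be an interval of length $\ell$, with $q\ell\ge9\lambda^2$. With probability at least $1-4L^{-4}$, the oscillation of $\mathbb F(x)-x$ on $J$ is at most $6\lambda\sqrt{\ell/q}$.*

*Proof.* Let $A$ count the points in $J$. By Bernstein's inequality, $|A-q\ell|\le3\lambda\sqrt{q\ell}$ except with probability $2e^{-2\lambda^2}=2L^{-4}$. On this event, $A\le2q\ell$. Given $A$, the empirical CDF of these points is within $\lambda/\sqrt A$ of the uniform CDF on $J$, except with probability $2e^{-2\lambda^2}$ (Massart, 1990). Hence $q$ times the oscillation is at most $|A-q\ell|+2\lambda\sqrt A\le6\lambda\sqrt{q\ell}$. □

### B.4 Proof of the Uniform Lower Bound - Theorem 5.1

**Reduction to separated targets.** Put $u_\beta=1-F(\hat t_\beta)$ and $x_\beta=\beta-\kappa\lambda\sqrt{v\beta}$. Let $\kappa_0<\kappa$. In all three parts, $v\ge1/m$. On $\{u_\beta<x_\beta\}$, Chebyshev's inequality therefore gives
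$$\mathbb P(D(\beta)\le\kappa_0\sqrt v\mid u_\beta)\le(\kappa-\kappa_0)^{-2}\lambda^{-2}\to0.$$
Since $\kappa$ is arbitrary, it suffices to bound the average of $\mathbb P(u_\beta\ge x_\beta)$.

Let
$$d=\Big\lfloor\frac{L-30\log L}{2\log L}\Big\rfloor=L^{1-o(1)},\qquad\beta_j=\beta_1L^{-2(j-1)},\qquad\beta_1\in[L^{-12},L^{-10}].$$
All of $\beta_1,\dots,\beta_d$ lie in $I$. If $\beta_1$ is log-uniform and $j$ is uniform, the law of $\beta_j$ is within $o(1)$ in total variation of that of $N^{-\xi}$, with $\xi$ uniform on $(0,1)$.

Write $x_j=x_{\beta_j}$ and $\mathcal T=\{j:u_{\beta_j}\ge x_j\}$. It is enough to prove $\limsup\mathbb E|\mathcal T|/d\le\delta$ for every sequence of choices of $\beta_1$. This follows if, for each $\zeta>0$,
$$\limsup\mathbb P(|\mathcal T|\ge\zeta d)\le\delta.\tag{4}$$
Note that the family fails whenever $\mathbb G(x_j)>\beta_j$ for some $j\in\mathcal T$.

**Part (b).** By Lemma B.1, $\mathbb P(\mathbb G(x_j)>\beta_j)=L^{-\kappa^2+o(1)}$. The set $\mathcal T$ is independent of the test sample. Given $\mathcal T$ with $|\mathcal T|\ge\zeta d$, the expected number of these events with $j\in\mathcal T$ tends to infinity. Lemma B.2 shows that the conditional failure probability is $1-o(1)$. This proves (4).

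**Part (a).** Part (b) covers $h\ge m/2$, so assume $h<m/2$. Put
$$\rho=\sqrt{h/m},\quad c_*=\sqrt{1/4+\rho^2/2},\quad a=\frac\kappa{4c_*},\quad y=\frac{\kappa\rho}{2c_*},\quad\eta=\frac{1-\kappa^2}8.$$
Then
$$a+\rho y=\kappa c_*,\qquad\tfrac12-2a^2=y^2+4\eta.\tag{5}$$
With $e_j=\lambda\sqrt{\beta_j/h}$, we have $x_j=\beta_j-\kappa c_*e_j$ and $e_j=o(\beta_j)$ uniformly.

*The alternatives.* Let $g_j$ be constant on $(\beta_j/L,x_j]$ with integral $ae_j$, constant on $(x_j,\beta_jL]$ with integral $-ae_j$, and zero elsewhere. The supports are disjoint, $\|g_j\|_\infty=o(1)$, and
$$h\int g_j^2=(2a^2+o(1))\log L.$$
Let $\omega_j$ be independent Bernoulli variables with mean $\pi=L^{-1/2-a^2-\eta}$. Tilt by $f_\omega=1+\sum_j\omega_jg_j$, and let $\overline{\mathbb P}$ be the resulting mixture. The family fails with probability at most $\delta$ under each tilt, and hence under $\overline{\mathbb P}$.

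*The mixture is undetectable.* Let $\omega'$ be an independent copy of $\omega$. The $\chi^2$-divergence between the laws of the rule's input under $\overline{\mathbb P}$ and $\mathbb P$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_j\omega_j\omega_j'\int g_j^2\Big)^h\le\exp\big(d\pi^2L^{2a^2+o(1)}\big)\le\exp\big(L^{-2\eta+o(1)}\big).$$
Their total variation distance therefore tends to $0$.

*Many indices of $\mathcal T$ are perturbed.* Let $\Lambda_j=\prod_i(1+g_j(U_i))$. Under $\mathbb P$, the variable $\log\Lambda_j$ has mean $-(a^2+o(1))\log L$ and variance $O(\log L)$. Thus $\mathbb P(\Lambda_j<L^{-a^2-\eta})\to0$ uniformly in $j$.

Let $\mathcal E$ be the event that $\Lambda_j\ge L^{-a^2-\eta}$ for at least $\zeta d/2$ indices of $\mathcal T$. Markov's inequality and the total variation bound give
$$\overline{\mathbb P}(\mathcal E)\ge\mathbb P(|\mathcal T|\ge\zeta d)-o(1).$$
Because the supports are disjoint, the likelihood of $\omega$ is $\prod_j\Lambda_j^{\omega_j}$. Given the rule's input, the $\omega_j$ are therefore independent, with odds $\pi\Lambda_j/(1-\pi)$. On $\mathcal E$, by (5), the conditional mean of $\sum_{j\in\mathcal T}\omega_j$ is at least
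$$\tfrac14\zeta d\,L^{-1/2-2a^2-2\eta}=L^{y^2+2\eta-o(1)}.$$
By Chebyshev's inequality, this sum exceeds $L^{y^2+\eta}$ with conditional probability $1-o(1)$.

*One of them causes a failure.* Condition also on $\omega$, and let $F_\omega$ be the CDF of $f_\omega$. If $\omega_j=1$, then (5) gives
$$F_\omega(x_j)=x_j+ae_j=\beta_j-y\lambda\sqrt{\beta_j/m}.$$
By Lemma B.1, $\mathbb G(x_j)>\beta_j$ has conditional probability $L^{-y^2+o(1)}$. Apply Lemma B.2 to the uniforms $F_\omega(V_i)$ and the perturbed indices of $\mathcal T$. It shows that a failure occurs with conditional probability $1-o(1)$. Hence $\delta\ge\overline{\mathbb P}(\mathcal E)-o(1)$, which proves (4).

**Part (c).** Fix $\kappa'\in(\kappa,1)$. Put $x_j'=\beta_j-\kappa'\lambda\sqrt{v\beta_j}$ and $\mathcal T'=\{j:r_{\beta_j}>hx_j'\}$, and condition on the ranks. If $j\in\mathcal T\setminus\mathcal T'$, then $\mathbb H(x_j)<x_j'$. This has probability $o(1)$ by Chebyshev's inequality, since $v\ge1/h$. It therefore suffices to prove (4) for $\mathcal T'$.

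Set $z_j=\beta_j-\kappa'\lambda\sqrt{\beta_j/v}/m$. For $j\in\mathcal T'$, the event
$$E_j=\{\mathbb H(z_j)\le x_j',\ \mathbb G(z_j)>\beta_j\}$$
implies $U_{(r_{\beta_j})}\ge z_j$, and hence a failure. By independence and Lemma B.1,
$$\mathbb P(E_j)=\Psi\Big(\frac{\kappa'\lambda}{\sqrt{hv}}\Big)\Psi\Big(\frac{\kappa'\lambda}{\sqrt{mv}}\Big)+O(L^{-9})=L^{-\kappa'^2+o(1)}.$$
Apply Lemma B.2 to the $h+m$ pooled uniforms. The conditional failure probability is $1-o(1)$ whenever $|\mathcal T'|\ge\zeta d$, as required. □

### B.5 Proof of the Validity and Optimality of Algorithm 1 - Theorem 5.2

Here $h=N\le m$ and $d=O(L)$. Put
$$\rho=\sqrt{h/m}\le1,\qquad c_*=\sqrt{hv_*}=\max\big\{\rho,\sqrt{1/4+\rho^2/2}\big\},\qquad c=c_*+2\sqrt\eta+3\eta.$$
Condition on the calibration sample, and define
$$p_j=1-F(t^w(b_j)),\qquad\theta_j=\sqrt{h/b_j}\,(p_j-b_j),\qquad G_j=\sqrt{h/b_j}\,(\mathbb G(p_j)-b_j).$$
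Then $H_j=\theta_j+Z_j$ and $G_j=\theta_j+\rho Z_j'$, where $Z_j$ and $Z_j'$ are independent centered binomial counts scaled as in Lemma B.1. In Steps 1–3, all estimates are uniform in $(p_j)$ and in $m\ge h$.

Call $\theta$ *regular* if $\max_j|\theta_j|\le3\lambda$ and
$$n_a:=\#\{j:\theta_j\ge a\lambda\}\le L^{1/2-a^2+2\eta}\quad\text{for all }a\in\mathcal A.$$

**Step 1: an irregular $\theta$ is accepted with probability $o(1)$.** Suppose $|\theta_j|>3\lambda$ for some $j$. Binomial laws are stochastically monotone in $p_j$, so Chebyshev's inequality at $\theta_j=\pm3\lambda$ gives $\mathbb P(|H_j|\le2\lambda)=o(1)$.

Otherwise, $p_j=b_j(1+o(1))$ for all $j$. Lemma B.1 then applies, and so does Lemma B.2 with $\varrho=e^{-\eta^2/2}$. Take $a\in\mathcal A$ with $n_a>L^{1/2-a^2+2\eta}$, and let $q_a=2\Psi(2a\lambda)\le L^{-4a^2}$.

Shifting a centered normal variable cannot decrease its two-sided tail probability. Hence $\mathbb P(|H_j|>2a\lambda)\ge q_a-O(L^{-9})$ for every $j$. If $\theta_j\ge a\lambda$, this probability is at least $L^{-a^2-o(1)}$, which dominates $q_a$. Therefore
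$$\Gamma:=\mathbb EQ_a-dq_a\ge L^{1/2-2a^2+2\eta-o(1)}.$$
For large $N$, acceptance requires $Q_a\le\mathbb EQ_a-\Gamma/2$. By Lemma B.2, this has probability $O\big((L^{1-4a^2}+\Gamma)/\Gamma^2\big)=o(1)$.

**Step 2: for regular $\theta$, with probability $1-o(1)$ no $j$ has both $|H_j|\le\eta\lambda$ and $G_j>c\lambda$.** We use a union bound over three classes of indices, which together cover all $j$. The errors from Lemma B.1 total $O(L^{-8})$.

- If $\theta_j<\eta\lambda$, the event requires $Z_j'>(1+2\eta)\lambda$, because $c_*\ge\rho$. These indices contribute at most $dL^{-(1+2\eta)^2}=o(1)$.

- Suppose $a\lambda\le\theta_j<(a+3\eta)\lambda$ for some $a\in\mathcal A$. By Cauchy–Schwarz, $c_*\ge a+\rho\sqrt{1/2-2a^2}$. The event therefore requires
$$Z_j\le-(a-\eta)\lambda,\qquad Z_j'>\big(\sqrt{1/2-2a^2}+2\sqrt\eta\big)\lambda.$$
Since $(a-\eta)^2\ge a^2-\eta$, each $a$ contributes at most
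$$L^{1/2-a^2+2\eta}\cdot L^{-a^2+\eta}\cdot L^{-1/2+2a^2-4\eta}=L^{-\eta}.$$

- If $\theta_j\ge(1/2+3\eta)\lambda$, the event requires $Z_j\le-(1/2+2\eta)\lambda$. These indices contribute at most $L^{1/4+2\eta-(1/2+2\eta)^2}=L^{-4\eta^2}$.

**Step 3: validity between grid points.** Let $\theta$ be regular. Put $e_j=\lambda\sqrt{b_j/h}=o(b_j)$ and $J_j=[b_{j+2},b_{j-1}]$. This interval contains $p_j$ and has length at most $3\eta^2b_j$. By Lemma B.3, with probability $1-O(L^{-3})$, both $\mathbb H(x)-x$ and $\mathbb G(x)-x$ oscillate by at most $11\eta e_j$ on every $J_j$.

Work on this event and on the event of Step 2. Suppose $\beta\in(b_{j+1},b_j]$ and $|H_j|\le\eta\lambda$. Then $\mathbb H(x)=x+O(e_j)$ on $J_j$. Also, $r_\beta/h=\beta+O(e_j)$, and the distance from $\beta$ to each endpoint of $J_j$ is at least a constant times $b_j$. For large $N$, it follows that $1\le r_\beta\le h$ and $U_{(r_\beta)}\in J_j$. Consequently,
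$$\mathbb G(U_{(r_\beta)})\le\mathbb H(U_{(r_\beta)})+\mathbb G(p_j)-\mathbb H(p_j)+22\eta e_j\le\frac{r_\beta}h+(c+23\eta)e_j\le\beta.$$

By Steps 1–3, the probability that any non-fallback threshold fails is $o(1)$, uniformly over instances and weights. Choose $N_0$ so that it is at most $\delta/2$ for $N\ge N_0$. Adding the fallback's failure probability proves uniform validity.

**Step 4: correct weights are accepted.** Suppose Assumption 2.2 holds and $n\ge BhL^4$. Rescale the weights so that $\mu_w=1$. For $b=b_j$, we have $t^w(b)\le t$ exactly when
$$\Sigma(t):=(1-b)w_\infty+\sum_{i\le n}w(X_i)\big(\mathbf 1\{S_i>t\}-b\big)\le0.$$
Let $\varepsilon=L^{-1}\sqrt{b/h}\le b$, and choose $t_\pm$ with $1-F(t_\pm)=b\pm\varepsilon$. The variable $\Sigma(t_\pm)$ has mean $\pm n\varepsilon+O(B)$ and variance at most $3nBb$, and $n\varepsilon/B\to\infty$. By Chebyshev's inequality, $t_+<t^w(b)\le t_-$ except with probability $O(Bb/(n\varepsilon^2))=O(L^{-2})$. A union bound gives $\max_j|\theta_j|\le1/L$ with probability $1-o(1)$.

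On this event, Lemmas B.1 and B.2 give
$$\mathbb EQ_a=dq_a+O(1),\qquad\operatorname{Var}Q_a=O(L^{1-4a^2}).$$
So every count condition holds with probability $1-o(1)$. A union bound gives $\max_j|H_j|\le2\lambda$ with probability $1-o(1)$. For any one index $j$, we also have $\mathbb P(|H_j|\le\eta\lambda)\to1$.

**Step 5: the slack.** Fix $\xi\in(0,1)$ and put $\beta=N^{-\xi}$. For large $N$, this target lies in $(b_{j+1},b_j]$ for some $1\le j\le d$. By Step 4, the algorithm outputs $t^{(r_\beta)}$ with probability tending to $1$. The beta-binomial proportion $\mathbb G(U_{(r_\beta)})$ has mean $r_\beta/(h+1)$ and variance $O(\beta/h)$. Since $b_j\le e^{\eta^2}\beta$,
$$\sqrt h\,D(\beta)\le e^{\eta^2/2}\big(c_*+2\sqrt\eta+26\eta\big)+o_{\mathbb P}(1).$$
Finally, $c_*=\sqrt{hv_*}\ge1/2$. For $\eta$ small enough in terms of $\kappa$, the right side is below $\kappa c_*$ with probability tending to $1$. □
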